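# INFERRING EXPANDERS AND TORI FROM SMOOTHNESS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a graph can be recovered from smooth signals without assuming or promoting sparsity. The signals are Gaussian, with covariance equal to the pseudo-inverse of the Laplacian plus white noise. We study the Laplacian maximum likelihood estimator with a moment correction for the noise. It has no penalty and no tuning parameter. For sparse or dense graphs with bounded condition number and bounded relative noise, we prove that its entrywise error is minimax optimal up to one logarithmic factor. We also prove entrywise consistency for two classes whose condition number may grow polynomially: uniformly transient graphs, and homogeneous graphs of quadratic volume growth. Consequently, at a fixed noise level, rounding the estimate exactly recovers unweighted bounded-degree expanders and tori of fixed dimension at least three from $O(\log p)$ signals, where $p$ is the number of vertices. The two-dimensional torus is recovered from $O(\log^3p)$ signals. Some condition on the graph is necessary, since on a star the estimator needs $\Omega(p)$ signals.

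## 1. INTRODUCTION

Graph signal processing starts from a graph [1], and in many applications that graph has to be inferred. A common principle is to choose the graph over which the observed signals are smoothest [2, 3].

Rabbat [4] gave error bounds for this problem under a sparsity assumption. He closed by asking whether smoothness, with no requirement of sparsity, can support guarantees of topology recovery, and conjectured that it cannot.

The natural test case is the unpenalized likelihood [5], which trades the Laplacian quadratic form against a normalizing determinant and involves nothing else. In recent experiments, thresholding its solution performs on par with tuned sparsity penalties [6]. The high-dimensional guarantees we know for it, however, concern an average over the whole graph. They do not exclude missing or spurious edges.

This paper proves guarantees that hold for every edge simultaneously. Contrary to the conjecture, smoothness suffices for expanders of any density and for tori of dimension two or more. For a star, the conjectured advantage of sparsity is real.

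The main difficulty is that a Laplacian model is critical. Its random walk is never killed, and on a torus its correlations decay slowly, so estimation errors could accumulate over long distances. Our main tool is an inequality for two independent random walks, one on the true graph and one on the estimated graph.

## 2. PROBLEM FORMULATION

Let $G$ be a connected graph on $p\ge3$ vertices, with weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$, and Laplacian $L$. Let $\lambda_2$ be the smallest positive eigenvalue of $L$, and let $e_i$ denote the standard basis vectors. Write

$$d=\max_id_i,\qquad \chi=d/\lambda_2,\qquad R_{ij}=(e_i-e_j)^{\mathsf T}L^+(e_i-e_j),\qquad r=\max_{i,j}R_{ij}.$$

Thus $R_{ij}$ is the effective resistance, and $\chi\ge1/2$ is the condition number up to a factor of two. We have $R_{ij}\ge1/d$ for $i\ne j$, and $r\le2/\lambda_2$. Graph distance in $G$ is denoted by $\operatorname{dist}$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

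Following [2, 4], we observe independent signals

$$x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,\,L^++\sigma^2I),$$

where $\sigma\ge0$ is unknown. Let $S=\frac1n\sum_kx^{(k)}(x^{(k)})^{\mathsf T}$.

**Problem 1.** *Estimate every entry of $L$, and hence the edge set, by a criterion with no sparsity penalty or constraint, allowing $n\ll p$.*

## 3. EXISTING GUARANTEES

Known entrywise guarantees rely on explicit regularization. The graphical lasso is analyzed under sparsity and incoherence [7]. CLIME [8] minimizes an $\ell_1$ norm, and the estimator of [4] thresholds the sample covariance. Penalized Laplacian estimators attain minimax Frobenius rates for sparse, well-conditioned graphs [9]. Greedy selection recovers sparse attractive models with no bound on the condition number [10].

Much less is known without regularization. For precision matrices with non-positive off-diagonal entries, Slawski and Hein [11] conjectured that the unpenalized likelihood has entrywise error comparable to that of $\ell_1$ methods. They proved a bound for a graph with a single edge, and the lack of a general guarantee is noted in [10, 12]. Soloff *et al.* [13] proved consistency in the symmetrized Stein loss.

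The work closest to ours is that of Pavez [14], who proved the rate $\sqrt{\log p/n}$ in this loss for the Laplacian likelihood on every connected graph. The loss is normalized by $p-1$, so it can tend to zero while some edges remain wrong. The same convex program is used for multivariate extremes, where consistency has been shown in fixed dimension [15].

Our results concern the Laplacian version of the entrywise question. We do not claim that the likelihood needs fewer samples than regularized methods.

## 4. A PENALTY-FREE ESTIMATOR

The component of a signal along the constant vector is pure noise, so we set $\hat\sigma^2=\mathbf 1^{\mathsf T}S\mathbf 1/p$. Define $\hat L$ as the solution of

$$\text{minimize}\quad \operatorname{tr}\big(M(S-\hat\sigma^2I)\big)-\log\det\big(M+\mathbf 1\mathbf 1^{\mathsf T}/p\big)\tag{1}$$

over Laplacians $M$ of connected graphs. When $\sigma=0$ we have $\hat\sigma=0$, and (1) is exactly the maximum likelihood estimator [5, 14]. When $\sigma>0$, it is that estimator applied to a bias-corrected covariance.

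The first term of (1) is $\sum_{i<j}(-M_{ij})h_{ij}$, where

$$h_{ij}=\frac1n\sum_k\big(x_i^{(k)}-x_j^{(k)}\big)^2-2\hat\sigma^2\qquad(i\ne j)$$

is an unbiased estimate of $R_{ij}$. If all $h_{ij}$ are positive, the objective is strictly convex and coercive, so $\hat L$ exists and is unique. Positivity holds on the events used below.

Hats will denote quantities of the estimated graph $\hat G$. The derivative of (1) in the weight of the pair $ij$ is $h_{ij}-\hat R_{ij}$. This gives the known optimality conditions [16]:

$$\hat R_{ij}\le h_{ij},\quad\text{with equality whenever }\hat w_{ij}>0.\tag{2}$$

## 5. THEORETICAL GUARANTEES

The first result applies to every connected graph.

**Theorem 1.** *There is an absolute constant $C$ such that, if $n\ge C(\chi+\sigma^2d)^2\log p$, then with probability at least $1-p^{-2}$,*

$$|\hat L_{ij}-L_{ij}|\le C\,\frac{d_id_j}{d}\,\chi(\chi+\sigma^2d)\sqrt{\frac{\log^3p}{n}}\qquad\text{for all }i,j.$$

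Small entrywise error also yields adaptation to sparsity. Since $\hat w\ge0$,

$$\sum_j|\hat w_{ij}-w_{ij}|\le|\hat d_i-d_i|+2\sum_{j:\,w_{ij}>0}|\hat w_{ij}-w_{ij}|.$$

So if $L$ has $k$ non-zero off-diagonal entries, the off-diagonal $\ell_1$ error is at most $3k\|\hat L-L\|_{\max}$. The norm and covariance assumptions of [4] bound both $\chi$ and $\sigma^2d$. Under them, (1) attains both rates of [4, Prop. 1] up to a factor $\log p$, and the entrywise rate needs no sparsity.

On a torus, $\chi$ is a power of $p$. The next result replaces the spectral gap by either of two assumptions. Let $P=I-L/(2d)$ be the transition matrix of the lazy random walk on $G$.

**A 1 (Uniform transience).** *For a given non-increasing function $\Gamma$ with $\Gamma(s)\to0$, all integers $s\ge0$ and all $i$,*

$$d\,(P^sL^+)_{ii}=\frac12\sum_{u\ge s}\Big((P^u)_{ii}-\frac1p\Big)\le\Gamma(s).$$

**A 2 (Homogeneous quadratic growth).** *For a given $K\ge1$: every edge has weight at least $d/K$; every ball of radius $\ell\ge1$ has at most $K\ell^2$ vertices; and $d\,|L^+_{ii}-L^+_{jj}|\le K$ for all $i,j$.*

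Assumption A1 says that the walk makes few late returns to its starting point, beyond those expected at equilibrium. It does not limit the number of edges, and it implies $dr\le4\Gamma(0)$. The last condition in A2 is automatic for vertex-transitive graphs.

**Theorem 2.** *Let A1 or A2 hold, and let $\delta>0$. There is a constant $C_0$, depending only on $\delta$ and on $\Gamma$ or $K$, such that if*

$$n\ge C_0\,(dr+\sigma^2d)^2\log p,$$

*then $\|\hat L-L\|_{\max}\le\delta d$ with probability at least $1-p^{-2}$.*

**Corollary 1.** *Let $G$ have unit weights. Keeping the pairs with $\hat w_{ij}>1/2$ recovers $G$ exactly, with probability at least $1-p^{-2}$, in each of the following cases.*

1. *$G$ is any connected graph and $n\ge Cd^2\chi^2(\chi+\sigma^2d)^2\log^3p$, for an absolute constant $C$.*
2. *$n\ge C(1+\sigma^2)^2\log p$, where $C$ depends only on upper bounds for $d$ and $\chi$.*
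3. *$G$ is the torus $\mathbb Z_m^D$ with $m\ge3$ and $D\ge3$, and $n\ge C_D(1+\sigma^2)^2\log p$.*
4. *$G=\mathbb Z_m^2$ with $m\ge3$, and $n\ge C(\log p+\sigma^2)^2\log p$, for an absolute constant $C$.*

The last result gives two limitations. The first applies to every estimator, and the second is specific to (1).

**Proposition 1.** *(a) Let $p\ge7$, let $\theta>0$, and put $\varrho=\min\{r,\ 2/[\lambda_2(1+\sigma^2\lambda_2)]\}$. Add weight $\theta$ to a pair chosen uniformly from a given set of at least $p$ pairs. If $n\theta^2\varrho^2\le\frac12\log p$, then every estimator has entrywise error at least $\theta/2$ with probability at least $1/2$.*

*(b) Let $G$ be the unit-weight star, $\sigma=0$, and $n\ge512\log p$. With probability at least $1-p^{-2}$, the minimum spanning tree for the lengths $h_{ij}$ equals $G$, while at most $10n$ edges of $G$ have $\hat w_{ij}\ge1/2$.*

Adding weight $\theta$ to one pair does not decrease $\lambda_2$, and it increases $d$ by at most $\theta$. Part (a) therefore shows that, for bounded $\chi$, Theorem 1 is optimal up to a factor $\log p$, including its dependence on $\sigma$. It also shows that the order $\log p$ in case 2 of Corollary 1 is optimal.

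## 6. PROOFS

Put

$$\varepsilon=\max_{i\ne j}|h_{ij}-R_{ij}|,\qquad F=R-\hat R.$$

The variables $x_i-x_j$ and $\mathbf 1^{\mathsf T}x/\sqrt p$ are centered Gaussians with variances $R_{ij}+2\sigma^2$ and $\sigma^2$. A mean of $n$ squared standard Gaussians deviates from $1$ by more than $u\le1$ with probability at most $2e^{-nu^2/8}$. Take $u=\sqrt{32\log p/n}$. A union bound shows that, with probability at least $1-p^{-2}$,

$$|h_{ij}-R_{ij}|\le u(R_{ij}+4\sigma^2)\qquad\text{for all }i\ne j.\tag{3}$$

In Sections 6.1–6.4 the data are fixed and only the walks are random. By rescaling we take $d=1$. We assume $\varepsilon\le1/3$, which (3) and the hypotheses of both theorems ensure. In particular, all $h_{ij}$ are positive.

For probability vectors $\mu,\nu$, write $F(\mu,\nu)=\mu^{\mathsf T}F\nu$, and similarly for other matrices. We identify a vertex $i$ with $e_i$. Set $\|z\|^2=z^{\mathsf T}L^+z$ and $\|z\|_\wedge^2=z^{\mathsf T}\hat L^+z$.

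For a Laplacian $A$, an *$A$-walk* has transition matrix $I-\beta A$, where $0<\beta\le1/\max_iA_{ii}$. Its hitting distributions do not depend on $\beta$. We use three standard facts [17], which hold for both $G$ and $\hat G$.

* **(E1)** $R$ is a metric. The Green function $g_o(x,y)=\frac12(R_{ox}+R_{oy}-R_{xy})$ is the inverse of $L$ with row and column $o$ deleted, and $0\le g_o(x,y)\le R_{ox}$. A walk from $x$ visits $y$ on average $g_o(x,y)/\beta$ times before hitting $o$.
* **(E2)** Let $\mu$ be the hitting distribution on a set $U$ of a walk started from $\nu$. Then $L^+(\nu-\mu)$ is constant on $U$. Hence $\|\nu-\omega\|^2=\|\nu-\mu\|^2+\|\mu-\omega\|^2$ for every probability vector $\omega$ on $U$.
* **(E3)** If in (E2) $\nu=e_o$ with $o\notin U$, then $g_o(x,\mu)=R(o,U)\,\mathbb P_x(\text{hit }U\text{ before }o)$. Here $1/R(o,U)$ is the minimum of $f^{\mathsf T}Lf$ subject to $f(o)=1$ and $f|_U=0$.

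### 6.1. A two-walk inequality

Let $T_j$ consist of $j$ and its neighbors in $\hat G$. By (2),

$$F_{kj}\ge-\varepsilon\ \text{ for all }k,j,\qquad F_{kj}\le\varepsilon\ \text{ for }k\in T_j.\tag{4}$$

With $\zeta=\operatorname{diag}(L^+)$ we have $R=\zeta\mathbf 1^{\mathsf T}+\mathbf 1\zeta^{\mathsf T}-2L^+$, and likewise for $\hat R$. Therefore

$$LF\hat L=\hat LFL=2(L-\hat L).\tag{5}$$

In the next two lemmas, $(A,B)$ is either $(L,\hat L)$ or $(\hat L,L)$.

**Lemma 1.** *The function $q_j(k)=-(FB)_{kj}$ satisfies $Aq_j\ge0$ outside $T_j$. Moreover, $(FB)_{kj}\le2\varepsilon B_{jj}$ for all $k,j$, and $\hat d_j\le2d_j$.*

*Proof.* For $k\notin T_j$, (5) gives $(Aq_j)(k)=2w_{kj}\ge0$. For $k\in T_j$, (4) gives

$$q_j(k)=\sum_{l\ne j}|B_{lj}|\,(F_{kl}-F_{kj})\ge-2\varepsilon B_{jj}.$$

The minimum principle extends this bound to all $k$.

Finally, $(F\hat L)_{jj}\ge-\varepsilon\hat d_j$ by (4). Hence

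$$2(d_j-\hat d_j)=\sum_kw_{jk}\big[(F\hat L)_{jj}-(F\hat L)_{kj}\big]\ge-3\varepsilon d_j\hat d_j\ge-\hat d_j.\qquad\square$$

Let $c=\max_{i,j}F_{ij}\ge0$. The entries of $F$ lie in $[-\varepsilon,c]$, and adding a constant to all of them does not change (5). Centering them gives

$$|\hat L_{ij}-L_{ij}|\le(c+\varepsilon)d_i\hat d_j\le2(c+\varepsilon)d_id_j.\tag{6}$$

Lemma 1 says that $F$ is almost subharmonic in each variable. This alone does not bound $F$, because the walks have no boundary at which to stop. The next lemma supplies one.

Let $X$ be an $A$-walk started from a distribution $\nu$. Let $Y$ be an independent $B$-walk started at $j$. Define

$$U_s=T_{Y_0}\cup\dots\cup T_{Y_s}.$$

Let $Z_s$ be the first point of $U_s$ visited by $X$, and let $\mu_s$ be the law of $Z_s$ given $Y$. Let $J_t$ be the number of $s<t$ with $Z_{s+1}\ne Z_s$.

**Lemma 2.** *For every $t\ge0$,*

$$F(\nu,j)\le\mathbb E\big[F(\nu,Y_t)-F(\mu_t,Y_t)\big]+\varepsilon\,(1+2\,\mathbb EJ_t).$$

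*Proof.* Put $\Phi_s=F(\nu,Y_s)-F(\mu_s,Y_s)$. By (4), $\Phi_0\ge F(\nu,j)-\varepsilon$. We pass from $s$ to $s+1$ in two stages.

First move $Y$, keeping $\mu_s$ fixed. If $\beta$ is the step parameter of $Y$, then

$$\mathbb E\big[F(\nu,Y_{s+1})-F(\mu_s,Y_{s+1})\mid Y_0,\dots,Y_s\big]=\Phi_s+\beta(\nu-\mu_s)^{\mathsf T}q_{Y_s}.$$

By Lemma 1, $q_{Y_s}$ is superharmonic for $X$ outside $T_{Y_s}\subseteq U_s$. Optional stopping shows that the last term is non-negative.

Next replace $\mu_s$ by $\mu_{s+1}$. This adds

$$\mathbb E\big[F(Z_s,Y_{s+1})-F(Z_{s+1},Y_{s+1})\mid Y\big].$$

If $Z_{s+1}\ne Z_s$, then $Z_{s+1}\in U_{s+1}\setminus U_s\subseteq T_{Y_{s+1}}$. By (4), the difference inside the expectation is then at least $-2\varepsilon$. Summing over $s<t$ proves the claim. $\square$

### 6.2. Proof of Theorem 1

Order the vertices as $v_1,\dots,v_p$, and let $V_m=\{v_1,\dots,v_m\}$. Call $v_m$ a *record* of a walk if the walk first enters $V_m$ at $v_m$. Let $N$ be the largest expected number of records of the walk $P$, over all orderings and starting vertices. Related sums of hitting probabilities along an elimination order appear in [18].

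Apply Lemma 2 with $(A,B)=(L,\hat L)$ and $\nu=e_i$. Given $Y$, order the vertices by the time at which they join $U_s$. Each $U_s$ is then an initial segment, so each $Z_s$ is a record of $X$. Each change of $Z_s$ produces a new record, so $1+\mathbb EJ_t\le N$.

Almost surely $Y$ visits $i$, after which $\mu_t=e_i$. Letting $t\to\infty$ gives

$$c\le(2N-1)\varepsilon.\tag{7}$$

It remains to bound $N$. Let $t_0=\lceil2\chi\log p\rceil$. The matrix $P$ is positive semi-definite with spectral gap $1/(2\chi)$, so every entry of $P^{t_0}$ is at most $2/p$. At most $t_0$ records occur before time $t_0$. Later records are also records of the walk restarted at time $t_0$. Hence $N\le t_0+2N_0$, where $N_0$ is the corresponding maximum for a uniform start.

Let $\tau_m$ be the hitting time of $V_m$, and let $\tau_m^+$ be the first positive time in $V_m$. Reversing paths gives

$$\mathbb P_{\rm unif}(X_{\tau_m}=v_m)=\frac1p\sum_{u\ge0}\mathbb P_{v_m}(\tau_m^+>u)=\frac{\mathbb E_{v_m}\tau_m^+}{p}\le\frac{t_0+2\,\mathbb E_{\rm unif}\tau_m}{p}.$$

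The function $f(x)=\mathbb E_x\tau_m$ vanishes on $V_m$ and satisfies $(I-P)f=1$ elsewhere. Its mean $\bar f$ therefore obeys

$$p\bar f=f^{\mathsf T}(I-P)f\ge\frac1{2\chi}\sum_x\big(f(x)-\bar f\big)^2\ge\frac{m\bar f^2}{2\chi}.$$

So $\bar f\le2\chi p/m$. Summing over $m$ gives $N_0\le t_0+4\chi(1+\log p)$, and thus $N\le28\chi\log p$.

By (6) and (7), $|\hat L_{ij}-L_{ij}|\le4N\varepsilon d_id_j$. Combining this with (3) and $r\le2\chi$ proves the theorem. $\square$

### 6.3. Proof of Theorem 2 under A1

By (3) and (6), it suffices to bound $c$ by a quantity that depends only on $\Gamma$ and $\varepsilon$ and tends to zero with $\varepsilon$. The formula for $R$ preceding (5) gives

$$F(\mu,\nu)=\tfrac12F(\mu,\mu)+\tfrac12F(\nu,\nu)+\|\mu-\nu\|^2-\|\mu-\nu\|_\wedge^2.\tag{8}$$

Choose $i,j$ with $F_{ij}=c$, fix $t\ge1$, and put $\alpha=P^te_i$. Let $Y$ be the walk $P$ started at $j$, and let $X$ be an $\hat L$-walk started from $\alpha$.

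By Lemma 1, one step of $P$ in either argument lowers $F$ by at most $\varepsilon$ on average. Hence

$$F(\alpha,j)\ge c-\varepsilon t,\qquad \mathbb EF(\alpha,Y_u)\ge c-2\varepsilon t\quad(u\le t).\tag{9}$$

Write $\mu=\mu_t$ and $y=Y_t$. Lemma 2, with $J_t\le t$, gives

$$\mathbb E\big[F(\alpha,y)-F(\mu,y)\big]\ge c-4\varepsilon t.$$

Since $y\in U_t$, (E2) for $\hat G$ gives $\|\mu-e_y\|_\wedge\le\|\alpha-e_y\|_\wedge$. By (8) and (4),

$$F(\alpha,y)-F(\mu,y)\le\frac{c+\varepsilon}2+\|\alpha-e_y\|^2-\|\mu-e_y\|^2\le\frac{c+\varepsilon}2+2\|\alpha-e_y\|\,\|\alpha-\mu\|.$$

Also $\|\alpha-e_y\|^2\le r\le4\Gamma(0)$. Comparing the two bounds yields

$$c\le9\varepsilon t+8\sqrt{\Gamma(0)}\ \mathbb E\|\alpha-\mu\|.\tag{10}$$

We first show that $\alpha-\mu$ is small in the norm of $\hat G$. Let $\omega=t^{-1}\sum_{u=1}^te_{Y_u}$, which is supported on $U_t$. By (E2), (8) and $F\le c$,

$$\|\alpha-\mu\|_\wedge^2\le\|\alpha-\omega\|_\wedge^2\le\|\alpha-\omega\|^2+c-F(\alpha,\omega).$$

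Put $\bar\Gamma(t)=t^{-1}\sum_{u=0}^{t-1}\Gamma(u)$. By A1 and the Markov property, $\mathbb E\,L^+_{Y_v,Y_{v+u}}\le\Gamma(u)$, so $\mathbb E\|\omega\|^2\le2\bar\Gamma(t)$. Also $\|\alpha\|^2\le\Gamma(2t)\le\bar\Gamma(t)$. Together with (9), this gives

$$\mathbb E\|\alpha-\mu\|_\wedge^2\le6\bar\Gamma(t)+2\varepsilon t.$$

We now transfer this bound to $G$. The vector $z=\alpha-\mu$ sums to zero and has $\ell_1$ norm at most $2$. Since $\hat d_j\le2$, the eigenvalues of $\hat L$ are at most $4$, and so $z^{\mathsf T}z\le4\|z\|_\wedge^2$. The positive semi-definite matrix $P^sL^+$ has entries bounded in absolute value by $\Gamma(s)$. Hence, for every $s\ge1$,

$$\|z\|^2=\frac12\sum_{u<s}z^{\mathsf T}P^uz+z^{\mathsf T}P^sL^+z\le2s\|z\|_\wedge^2+4\Gamma(s).$$

Substituting in (10),

$$c\le9\varepsilon t+16\sqrt{\Gamma(0)}\,\sqrt{\Gamma(s)+3s\bar\Gamma(t)+\varepsilon st}.$$

Choose $s$ large, then $t$ large, then $\varepsilon$ small. The right side becomes arbitrarily small, and these choices depend only on $\Gamma$. $\square$

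### 6.4. Proof of Theorem 2 under A2

The plan is to show that $\hat G$ inherits recurrence from $G$, and then apply Lemma 2. Here $C$ denotes constants depending only on $K$, and the length of an edge of $\hat G$ is the distance in $G$ between its ends.

Put $O_\ell(o)=\{x:\operatorname{dist}(o,x)>\ell\}$. The resistance to an empty set is infinite. We will use $R_{xy}\le K\operatorname{dist}(x,y)$ and the cutoff function

$$f_\ell(x)=\Big(1-\frac{\log(1+\operatorname{dist}(o,x))}{\log(1+\ell)}\Big)_+,\qquad\ell\ge1.$$

Consider an edge of length at most $D$ whose endpoint nearer to $o$ is $x$. Across it, $f_\ell$ changes by at most $D/[(1+\operatorname{dist}(o,x))\log(1+\ell)]$. By quadratic growth, the sum of $(1+\operatorname{dist}(o,x))^{-2}$ over the ball of radius $\ell$ is at most $C\log(1+\ell)$. So, in either $G$ or $\hat G$,

$$\text{edges of length at most }D\text{ contribute at most }\frac{CD^2}{\log(1+\ell)}\text{ to the energy of }f_\ell.\tag{11}$$

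Taking $D=1$ in $G$ gives

$$R(o,O_\ell(o))\ge\frac{\log(1+\ell)}C,\qquad R_{xy}\ge\frac{\log(1+\operatorname{dist}(x,y))}C.\tag{12}$$

We also need an escape bound. A walk from $x$ that misses $o$ up to time $t$ either reaches $O_\ell(o)$ before $o$, or stays in the ball for $t$ steps without hitting $o$. By (E1), (E3) and Markov's inequality,

$$\mathbb P_x(o\text{ is not visited by time }t)\le\frac{R_{ox}}{R(o,O_\ell(o))}+\frac{K\ell^2R_{ox}}{\beta t}.\tag{13}$$

The same bound holds in $\hat G$ with $\hat R$ in place of $R$. There we take $\beta=1/4$.

*Step 1: long edges of $\hat G$ are light.* Put $\hat\rho_j=\sum_l\hat w_{jl}\hat R_{jl}$. The formula preceding (5) shows that $(\hat R\hat L)_{kj}+2\cdot1_{\{k=j\}}$ does not depend on $k$. Evaluating at $k=j$ shows that its value is $2-\hat\rho_j$. The same formula shows that the average of $(R\hat L)_{kj}$ over $k$ is $(\hat L\zeta)_j$, which is at least $-2K$ by A2.

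Averaging $(F\hat L)_{kj}\le4\varepsilon$ over $k$ therefore gives $\hat\rho_j\le2+2K+4\varepsilon$. By (4) and (12),

$$\sum_{l:\ \operatorname{dist}(j,l)\ge\ell}\hat w_{jl}\le\frac C{\log(1+\ell)}.\tag{14}$$

*Step 2: $\hat G$ is recurrent.* We claim that for every $M\ge1$ there are $\ell$ and $\varepsilon_0$, depending only on $M$ and $K$, such that

$$\hat R(o,O_\ell(o))\ge M\quad\text{for every }o,\text{ whenever }\varepsilon\le\varepsilon_0.$$

Fix a radius $\ell_1$, to be chosen below. By (12) and (13), there is $t=t(\ell_1,K)$ such that the walk $P$ from $o$ visits any given $x$ with $\operatorname{dist}(o,x)\le\ell_1$ by time $t$, with probability at least $1/2$. Set $\ell=\max(t,\ell_1)$ and $\varepsilon_0=\min(1/3,1/t)$.

Suppose that $\hat R(o,O_\ell(o))<M$. Let $\kappa$ be the hitting distribution on $O_\ell(o)$ of the $\hat L$-walk from $o$, and define

$$\varphi(x)=\hat R(x,\kappa)-\hat R(o,\kappa)-\zeta_x+\zeta_o+2M+K.$$

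We have $\hat R(x,\kappa)-\hat R(o,\kappa)=\hat R_{ox}-2\hat g_o(x,\kappa)$. So (E3) and A2 give $\varphi(x)\ge\hat R_{ox}\ge0$.

Up to an additive constant, $\varphi=-2L^+\kappa-F\kappa$. By Lemma 1, $P\varphi\le\varphi+\varepsilon$ outside $O_\ell(o)$. The walk $P$ from $o$ cannot reach $O_\ell(o)$ in $t$ steps. Stopping it at $x$ or at time $t$ gives

$$\tfrac12\varphi(x)\le\varphi(o)+\varepsilon t\le2M+K+1\qquad\text{for }\operatorname{dist}(o,x)\le\ell_1.$$

Thus $\hat R_{ox}\le4M+2K+2$ throughout this ball. By (4) and the triangle inequality, every edge $xy$ of $\hat G$ inside the ball has $R_{xy}\le8M+4K+5$. By (12), its length is at most some $D=D(M,K)$, which does not depend on $\ell_1$.

For $\ell_0<\ell_1$, (11) and (14) now give

$$f_{\ell_0}^{\mathsf T}\hat Lf_{\ell_0}\le\frac{CD^2}{\log(1+\ell_0)}+\frac{C\ell_0^2}{\log(1+\ell_1-\ell_0)}.$$

Choose $\ell_0$, and then $\ell_1$, so that the right side is at most $1/M$. By (E3), $\hat R(o,O_\ell(o))\ge M$. This contradiction proves the claim.

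*Step 3: $F$ is small at bounded distances.* Apply Lemma 2 with $(A,B)=(L,\hat L)$ and $\nu=e_i$. The triangle inequality for $\hat R$ and (4) give, for any vertices $k$ and $y$,

$$F_{iy}-F_{ky}\le R_{iy}-R_{ky}+R_{ik}+\varepsilon=2g_i(k,y)+\varepsilon.$$

Take $y=Y_t$ and average over $k\sim\mu_t$. If $i\notin U_t$, then (E3) gives $g_i(\mu_t,y)=R(i,U_t)\le R_{ij}$, because $j\in U_t$. If $i\in U_t$, then $\mu_t=e_i$ and the left side is zero. Therefore

$$F_{ij}\le(2R_{ij}+\varepsilon)\,\mathbb P(Y\text{ misses }i\text{ up to time }t)+\varepsilon(2t+1).$$

By Step 2 and (13) for $\hat G$, this probability is at most $(R_{ij}+\varepsilon)(1/M+4K\ell^2/t)$. Choose $M$, then $t$, then $\varepsilon$. It follows that, for each fixed radius, $|F_{ij}|$ is uniformly small over pairs within that radius once $\varepsilon$ is small enough.

*Step 4: the entries.* By (14), choose $m\ge1$ so that $|\hat L_{ij}-L_{ij}|=\hat w_{ij}\le\delta$ whenever $\operatorname{dist}(i,j)>m$. For the other pairs, (5) gives

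$$|\hat L_{ij}-L_{ij}|\le\max_{k:\ \operatorname{dist}(k,j)\le m+1}\ \sum_l\hat w_{jl}\,|F_{kj}-F_{kl}|.$$

For such $k$ and for $\hat w_{jl}>0$, the triangle inequality gives

$$|F_{kj}-F_{kl}|\le|F_{kj}|+|F_{jl}|+R_{jk}+\hat R_{jk}\le Cm.$$

By (14), there is $m'$ such that the terms with $\operatorname{dist}(j,l)\ge m'$ contribute at most $\delta/2$. By Step 3, the remaining terms contribute at most $\delta/2$ once $\varepsilon$ is small enough in terms of $\delta$ and $K$. Together with (3), this proves the theorem. $\square$

### 6.5. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Case 1 follows from Theorem 1. For the other cases, apply Theorem 2 with $\delta d=1/3$.

In case 2, A1 holds with $\Gamma(s)=\chi(1-1/(2\chi))^s$.

On $\mathbb Z_m^D$, the eigenvalue at frequency $k\in(-m/2,m/2]^D$ is at least $16|k|^2/m^2$. Hence

$$d\,(P^sL^+)_{ii}\le C_D\,m^{2-D}\sum_{k\ne0}|k|^{-2}\exp\Big(-\frac{4s|k|^2}{Dm^2}\Big).$$

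For $D\ge3$ this is at most $C'_D(1+s)^{1-D/2}$, which gives A1. For $D=2$, taking $s=0$ gives $r=O(\log p)$, and A2 holds with $K=5$. $\square$

*Proposition 1(a).* Suppose the weight is added to the pair $ij$. Put $b=e_i-e_j$ and $a=b^{\mathsf T}L^+(I+\sigma^2L)^{-1}b$. Then $a\le R_{ij}$ and $a\le\varrho$.

By the Sherman–Morrison formula, the new covariance, whitened by the old one, has only one eigenvalue different from $1$:

$$\xi=1-\frac{\theta a}{1+\theta R_{ij}}\ge\frac1{1+\theta\varrho}.$$

The Kullback–Leibler divergence from the unperturbed law is therefore

$$\frac n2(\xi-1-\log\xi)\le\frac{n\theta^2\varrho^2}4\le\frac{\log p}8.$$

An estimate with error below $\theta/2$ identifies the pair. By Fano's inequality, identification fails with probability at least $1-\frac18-\frac{\log2}{\log p}>\frac12$.

*Proposition 1(b).* On the event (3), each $h_{ij}$ lies within a factor $1\pm\frac14$ of $R_{ij}$. Every edge of the star then has smaller $h_{ij}$ than every non-edge, which proves the first claim.

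Let $o$ be the center, and let $Q$ be the sample covariance of the differences $x_l-x_o$. It has rank at most $n$ and diagonal entries in $[\frac34,\frac54]$. For neighbors $k,l$ of $o$ in $\hat G$, (2) and (E1) give $\hat g_o(k,l)\ge(Q_{kl})_+$. An analogous inequality is used in [13].

Write $v_l=\hat w_{ol}$. By (E1), $\hat g_ov=\mathbf 1$. Using in turn $Q\succeq0$, $|Q_{kl}|\le\frac54$ and the rank bound,

$$\hat d_o=v^{\mathsf T}\hat g_ov\ge\frac12\sum_{k,l}v_kv_l|Q_{kl}|\ge\frac25\sum_{k,l}v_kv_lQ_{kl}^2\ge\frac2{5n}\Big(\sum_lv_lQ_{ll}\Big)^2\ge\frac{9\hat d_o^2}{40n}.$$

So $\hat d_o\le5n$, and at most $10n$ edges at $o$ have weight $1/2$ or more. $\square$

## 7. DISCUSSION

Whether smoothness suffices for topology recovery depends on the connectivity of the graph. The unpenalized estimator recovers dense expanders, and it recovers tori with polynomially large condition numbers from polylogarithmically many signals. On a star, which is as sparse as a connected graph can be, it loses most edges until $n$ is of order $p$.

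Apart from the concentration bound (3), the proofs of Theorems 1 and 2 are deterministic. They therefore apply to any uniformly accurate estimate of the effective resistances, including estimates formed from non-Gaussian signals.

Several questions remain. We do not know whether the extra factor $\log p$ in Theorem 1 is necessary. Theorem 2 does not give a sharp dependence on $\delta$, and under A2 its constant is very large. The factor $r^2$ in its sample size also makes it uninformative for long cycles when $n<p$. Finally, the homogeneity condition in A2 excludes large planar grids with boundary, and we have not verified A2 for random geometric graphs. Removing that condition is the natural next step.
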